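# A Short Proof of the Hansen-Bliek Formula for Right-Quantified Linear Systems

Claude

*Autonomous unpublished manuscript*

**Abstract.** Chabert and Goldsztejn gave an emptiness test and explicit bounds for the interval hull of a right-quantified solution set, when the interval matrix is centered at the identity and its radius has spectral radius less than one. Their proof optimizes over the vertices of a polyhedron in each orthant, and then over the orthants.

We prove the same theorem, under the same assumptions, by comparing each solution with a single explicit vector. The comparison gives the exact projection of the solution set on every axis, and both the bounds and the emptiness test are read from these projections. The only facts about matrices that we use come from the Neumann series.

## 1. Introduction

Let $\mathbf A$ be a square interval matrix and $\mathbf b$ an interval vector. The *united solution set* of $\mathbf Ax=\mathbf b$ consists of the points that solve at least one real system with data in $\mathbf A$ and $\mathbf b$. Computing its *interval hull*, the smallest box that contains it, is NP-hard in general [4].

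The problem becomes tractable when $\operatorname{mid}\mathbf A=I$ and $\rho(\operatorname{rad}\mathbf A)<1$, where $\rho$ is the spectral radius. Hansen [3] and Bliek [1] found explicit bounds in this case, and Rohn [9] reduced their computation to one matrix inversion. Ning and Kearfott [7] extended the bounds to an enclosure for H-matrices, for which Neumaier [5] gave a simple derivation. Rohn [10] later gave another formulation and proof for the identity midpoint. All these results concern the united solution set.

In the *AE-solution sets* studied by Shary [11], some of the data are universally quantified instead. If this happens only in $\mathbf b$, the solution set is called *right-quantified*. It may be empty or disconnected, even under the two assumptions above.

EXAMPLE 1.1 (from [2]). Take

$$
\mathbf A=\begin{pmatrix}[1,1]&[-0.5,0.5]\\ [-0.5,0.5]&[1,1]\end{pmatrix},\qquad
\mathbf b=\begin{pmatrix}[-0.5,1]\\ [4.5,5.5]\end{pmatrix},
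$$

with both components of $\mathbf b$ universally quantified. There are solutions with $x_1=-1$ and with $x_1=1$, but none in between (see Section 6).

Chabert and Goldsztejn [2] extended the Hansen-Bliek formula to right-quantified solution sets, and theirs is the only proof of this extension that we know. Most of it is devoted to the lower bound of $|x_k|$. In each orthant, they confine a minimizer to a "support line" and compute up to $2n$ candidate points on that line. They then compare the orthants by a minimax argument, which rests on sign conditions established in an appendix. Existence of solutions is treated separately.

In this paper we ask instead whether a prescribed number $\xi$ is the $k$th coordinate of a solution. The question turns out to be decided by one vector, which depends affinely on $|\xi|$. Upper bounds, lower bounds and existence then come from the same inequalities in the single unknown $\xi$.

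The theorem is that of [2], and the argument has two earlier sources. Our vector runs along one of the support lines of [2], written in absolute values, and moving a solution onto such a line is the idea of [2, Lemma 5.2]. What is new is that solutions from all orthants are moved at once, which makes the rest of their construction unnecessary. Reducing the system to a scalar inequality for $x_k$ is the method of Rohn [9] and Neumaier [5] for the united solution set. No result of these papers is assumed below.

## 2. Main Result

Inequalities and absolute values are taken componentwise, and $e_k$ is the $k$th column of $I$. An interval $[p,q]$ with $p>q$ is empty.

Throughout the paper, $\mathbf A=[I-\Delta,\,I+\Delta]$ is an $n\times n$ interval matrix with $\Delta\ge0$ and $\rho(\Delta)<1$. Each component of $\mathbf b$ is declared either universal or existential. A point $x\in\mathbb R^n$ belongs to $\Sigma$ if, for every choice of $\beta_i\in\mathbf b_i$ in the universal components, there are $A\in\mathbf A$ and $\beta_i\in\mathbf b_i$ in the existential components such that $Ax=\beta$. The interval hull of $\Sigma$ is denoted by $\square\Sigma$.

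We follow the notation of [2], which builds on [9]. Put $b:=\operatorname{mid}\mathbf b$ and

$$
\delta_i:=\begin{cases}\operatorname{rad}\mathbf b_i&\text{if the $i$th component is existential,}\\ -\operatorname{rad}\mathbf b_i&\text{if it is universal.}\end{cases}
$$

The Neumann series gives

$$
M=(m_{ij}):=(I-\Delta)^{-1}=I+\Delta+\Delta^2+\cdots\ \ge\ I,
$$

so that $M\ge0$ and $m_{kk}\ge1$. Let $x^*:=M(|b|+\delta)$ and, for $k\in[1..n]$,

$$
\tilde x_k:=x_k^*+m_{kk}(b_k-|b_k|),\qquad
\underset{\sim}{x}_k:=-x_k^*+m_{kk}(b_k+|b_k|),\qquad
\nu_k:=\frac1{2m_{kk}-1}>0 .
$$

For $i\ne k$ with $m_{ik}\neq0$, let $\alpha_{ki}:=m_{kk}/m_{ik}$ and

$$
\theta_{ki}:=\alpha_{ki}|b_i|+\sum_{j\ne k}(m_{kj}-\alpha_{ki}m_{ij})(|b_j|+\delta_j).
$$

The omitted term $j=k$ is zero. Including it, we get

$$
\theta_{ki}=x_k^*-\alpha_{ki}(x_i^*-|b_i|).\tag{2.1}
$$

Let $\hat x_k$ be the largest of these $\theta_{ki}$, or $-\infty$ if there is none. Finally, set

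$$
\overline x_k:=\begin{cases}\tilde x_k&\text{if }\tilde x_k\ge\max\{0,\nu_k\underset{\sim}{x}_k,\hat x_k\},\\ \min\{\nu_k\tilde x_k,-\hat x_k\}&\text{otherwise,}\end{cases}\tag{2.2}
$$

$$
\underline x_k:=\begin{cases}\underset{\sim}{x}_k&\text{if }\underset{\sim}{x}_k\le\min\{0,\nu_k\tilde x_k,-\hat x_k\},\\ \max\{\nu_k\underset{\sim}{x}_k,\hat x_k\}&\text{otherwise.}\end{cases}\tag{2.3}
$$

THEOREM 2.1 (Chabert and Goldsztejn [2]). *Let $\operatorname{mid}\mathbf A=I$ and $\rho(\operatorname{rad}\mathbf A)<1$, and let $\mathbf b$ be arbitrarily quantified.*

- *$\Sigma=\emptyset$ if and only if $\underline x_k>\overline x_k$ for some $k$. For a given $k$, this inequality holds exactly when the tests in (2.2) and (2.3) both fail.*
- *If $\Sigma\ne\emptyset$, then $(\square\Sigma)_k=[\underline x_k,\overline x_k]$ for every $k$.*

Section 3 proves two standard facts. Section 4 characterizes the values taken by $x_k$ on $\Sigma$, which is the main step. Section 5 solves the resulting scalar inequalities and obtains the theorem.

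## 3. Preliminary Results

The first fact is a case of Shary's extension [11] of the Oettli-Prager criterion [8].

PROPOSITION 3.1.

$$
x\in\Sigma\iff|x-b|\le\Delta|x|+\delta .
$$

*Proof.* As $A$ ranges over $\mathbf A$, the number $(Ax)_i$ fills the interval with midpoint $x_i$ and radius $(\Delta|x|)_i$. No two equations share a quantified parameter. Hence $x\in\Sigma$ if and only if this interval meets $\mathbf b_i$ for each existential $i$ and contains $\mathbf b_i$ for each universal $i$. These conditions read $|x_i-b_i|\le(\Delta|x|)_i+\operatorname{rad}\mathbf b_i$ and $|x_i-b_i|\le(\Delta|x|)_i-\operatorname{rad}\mathbf b_i$, respectively. □

The second is a familiar comparison principle for M-matrices (see [6] for background).

LEMMA 3.1 (Comparison). *Let $u,v\in\mathbb R^n$ satisfy $u_k=v_k$ and $((I-\Delta)u)_i\le((I-\Delta)v)_i$ for all $i\ne k$. Then $u\le v$.*

*Proof.* Let $w:=\max\{u-v,0\}$. If $w_i>0$, then $i\neq k$ and

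$$
w_i=(u-v)_i\le(\Delta(u-v))_i\le(\Delta w)_i .
$$

If $w_i=0$, then $w_i\le(\Delta w)_i$ as well. Thus $(I-\Delta)w\le0$, and multiplying by $M\ge0$ gives $w\le0$. □

## 4. Values of $x_k$

Fix $k$ and $\xi\in\mathbb R$. We move from $x^*$ along the $k$th column of $M$ until the $k$th coordinate equals $|\xi|$:

$$
t:=\frac{x_k^*-|\xi|}{m_{kk}},\qquad y:=x^*-t\,Me_k .
$$

Then $y_k=|\xi|$ and $(I-\Delta)y=|b|+\delta-te_k$, that is,

$$
\Delta y+\delta=y-|b|+te_k.\tag{4.1}
$$

PROPOSITION 4.1. *There is a point $x\in\Sigma$ with $x_k=\xi$ if and only if*

$$
\begin{cases}|\xi-b_k|\le|\xi|-|b_k|+t,&(a)\\ |b_i|\le y_i\quad\text{for all }i\ne k.&(b)\end{cases}\tag{4.2}
$$

*Proof.* Let $x\in\Sigma$ and $x_k=\xi$. By Proposition 3.1, $|x|-|b|\le|x-b|\le\Delta|x|+\delta$, so $(I-\Delta)|x|\le|b|+\delta$. The right side agrees with $(I-\Delta)y$ outside row $k$, and $|x_k|=y_k$. Lemma 3.1 therefore gives $|x|\le y$. By (4.1),

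$$
0\le|x-b|\le\Delta|x|+\delta\le\Delta y+\delta=y-|b|+te_k .
$$

Row $k$ gives (4.2.a), and the other rows give (4.2.b).

Conversely, assume (4.2). Put $x_k:=\xi$ and, for $i\ne k$, put $x_i:=y_i$ if $b_i\ge0$ and $x_i:=-y_i$ otherwise. By (4.2.b), we have $|x|=y$ and $|x_i-b_i|=y_i-|b_i|$ for $i\ne k$. Together with (4.2.a) and (4.1), this gives

$$
|x-b|\le y-|b|+te_k=\Delta|x|+\delta .
$$

Hence $x\in\Sigma$. □

## 5. Existence of Solutions and Bounds of $x_k$

It remains to solve (4.2) for $\xi$. Multiplied by $m_{kk}$, condition (4.2.a) becomes

$$
m_{kk}|\xi-b_k|\le(m_{kk}-1)|\xi|+x_k^*-m_{kk}|b_k|,\tag{5.1}
$$

or equivalently

$$
\underset{\sim}{x}_k-(m_{kk}-1)|\xi|\ \le\ m_{kk}\,\xi\ \le\ \tilde x_k+(m_{kk}-1)|\xi| .
$$

For $\xi\ge0$ this means $\nu_k\underset{\sim}{x}_k\le\xi\le\tilde x_k$. For $\xi\le0$ it means $\underset{\sim}{x}_k\le\xi\le\nu_k\tilde x_k$.

Row $i$ of (4.2.b) is $m_{ik}t\le x_i^*-|b_i|$. If $m_{ik}\ne0$, this means $|\xi|\ge\theta_{ki}$, by (2.1). If $m_{ik}=0$, it means $x_i^*\ge|b_i|$.

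Let $S_k$ be the set of all $\xi$ that satisfy (5.1) and $|\xi|\ge\hat x_k$. Its nonnegative and nonpositive parts are

$$
S_k^+=\big[\max\{0,\nu_k\underset{\sim}{x}_k,\hat x_k\},\ \tilde x_k\big],\qquad
S_k^-=\big[\underset{\sim}{x}_k,\ \min\{0,\nu_k\tilde x_k,-\hat x_k\}\big].
$$

Writing $\Sigma_k:=\{x_k\mid x\in\Sigma\}$, we can restate Proposition 4.1 as

$$
\xi\in\Sigma_k\iff\xi\in S_k\ \text{ and }\ x_i^*\ge|b_i|\text{ for all $i$ with }m_{ik}=0.\tag{5.2}
$$

PROPOSITION 5.1 (Projections). *$\Sigma$ is nonempty if and only if all the sets $S_k$ are nonempty. In that case $\Sigma_k=S_k$ for every $k$.*

*Proof.* By (5.2), $\Sigma_k\subseteq S_k$, which gives the forward implication. Now assume that every $S_k$ is nonempty. For $\xi\in S_k$, rearranging (5.1) and using the triangle inequality gives

$$
x_k^*-|b_k|\ \ge\ |\xi-b_k|+(m_{kk}-1)\big(|\xi-b_k|+|b_k|-|\xi|\big)\ \ge\ 0 .
$$

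This holds for each $k$, so $x^*\ge|b|$. Then (5.2) gives $\Sigma_k=S_k\neq\emptyset$ for every $k$. □

*Proof of Theorem 2.1.* The tests in (2.2) and (2.3) state that $S_k^+\ne\emptyset$ and $S_k^-\ne\emptyset$, respectively. So both fail exactly when $S_k=\emptyset$. By Proposition 5.1, it suffices to prove the following two claims.

*If $S_k\ne\emptyset$, then $\overline x_k=\max S_k$ and $\underline x_k=\min S_k$.* When $S_k^+\ne\emptyset$, the maximum is $\tilde x_k=\overline x_k$. Otherwise the maximum is negative and equals $\min\{0,\nu_k\tilde x_k,-\hat x_k\}$. The entry $0$ can then be deleted, which leaves $\overline x_k$. The same argument with $S_k^+$ and $S_k^-$ exchanged gives the minimum.

*If $S_k=\emptyset$, then $\underline x_k>\overline x_k$.* Both tests fail, so $\underline x_k\le\overline x_k$ would mean

$$
\max\{\nu_k\underset{\sim}{x}_k,\hat x_k\}\le\min\{\nu_k\tilde x_k,-\hat x_k\}.
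$$

This forces $\hat x_k\le0$ and $\underset{\sim}{x}_k\le\tilde x_k$, and the latter inequality is $x_k^*\ge m_{kk}|b_k|$. Then $\xi=b_k$ satisfies both (5.1) and $|\xi|\ge\hat x_k$, contradicting $S_k=\emptyset$. □

## 6. Application

In Example 1.1 we have $b=(\tfrac14,5)^T$ and $\delta=(-\tfrac34,-\tfrac12)^T$, so that

$$
M=\frac13\begin{pmatrix}4&2\\2&4\end{pmatrix},\qquad x^*=\frac13\begin{pmatrix}7\\17\end{pmatrix},\qquad\nu_1=\nu_2=\frac35 .
$$

The remaining quantities are as follows.

| $k$ | $\underset{\sim}{x}_k$ | $\tilde x_k$ | $\hat x_k$ | $S_k^-$ | $S_k^+$ |
|---|---|---|---|---|---|
| 1 | $-5/3$ | $7/3$ | $1$ | $[-5/3,\,-1]$ | $[1,\,7/3]$ |
| 2 | $23/3$ | $17/3$ | $3/2$ | $\emptyset$ | $[23/5,\,17/3]$ |

Hence $\square\Sigma=[-5/3,\,7/3]\times[23/5,\,17/3]$, and the first projection has the gap $(-1,1)$. Proposition 4.1 also constructs a solution for each admissible value. For $k=1$ and $\xi=\pm1$, it gives $t=1$ and the points $(\pm1,5)^T$.

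## 7. Discussion

The two conditions in (4.2) account for the shape of the formula. Condition (4.2.a), in the form (5.1), is the scalar inequality behind the classical bounds [5], [7], [9]. Condition (4.2.b) records that $\Delta y+\delta$ must be nonnegative in the other rows. This is automatic when $y\ge0$ and $\delta\ge0$. With universal quantifiers it can fail, and the numbers $\theta_{ki}$ are the thresholds of $|\xi|$ below which it does.

When $\Sigma$ is nonempty, its projection on the $k$th axis is thus the interval defined by (5.1), with the points $|\xi|<\hat x_k$ removed. By (2.1), all $n$ projections cost $O(n^2)$ arithmetic operations once $M$ is known.

Like the proof in [2], ours depends on $\Delta\ge0$, which is used in Lemma 3.1 and in passing from $|x|$ to $y$. It does not cover universal quantifiers in the matrix.
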